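# Exponential Worst-Case Ensemble Size for Sequential Data Assimilation of Parabolic PDEs with Sensor Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for nudging, and for the Interpolated Discrepancy Data Assimilation (IDDA) of Wu, Godinez, Gyrya and Hyman, require sensors about one diffusion length apart. We determine what it costs a sequential method to bridge a wider gap. The methods considered are deterministic, have unlimited memory, and evaluate the reaction term on $m$ ensemble members. They must succeed for every reaction term $f(x,t,u)$ that is measurable in $(x,t)$ and $L$-Lipschitz in $u$.

For scalar parabolic equations with constant-coefficient linear part on a periodic box, observed outside a ball of radius $R$, we identify a threshold convergence rate. Plain nudging attains every smaller rate. Every fixed larger rate requires $m>e^{cR}$ when $R$ is large.

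For reaction–diffusion equations in a smooth bounded three-dimensional domain, observed in a fixed ball, the least ensemble attaining the rate $\gamma$ has size $\exp(\Theta(L^{2/3}+\gamma^{1/2}))$ when $L\ge1$ and $L+\gamma$ is large. The lower bound uses the Frank–Ivanisvili counterexample to the Landis conjecture. In dimensions one and two we obtain the lower bound $\exp(c\sqrt{L+\gamma})$. In all three dimensions, with exact data, an iterated IDDA that reruns the model over a short window needs only $O(L^{2/3}+\gamma^{1/2})$ members.

## 1. Introduction

Observing networks leave gaps, and the state inside a gap has to be inferred from the model. Many assimilation methods do this sequentially: they advance one model state, or an ensemble of states, and correct it as data arrive. Variational methods and iterative smoothers instead return to the recent past and run the model again. This paper measures what is lost by never going back.

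Azouani, Olson and Titi (AOT) [2] proved that nudging converges when the observations are dense enough; see [3] for general semilinear parabolic equations. Wu, Godinez, Gyrya and Hyman [1] proposed IDDA to cope with sparser data. It inserts the interpolated discrepancy into the nonlinearity, as the observers of Arcak and Kokotović [4] do in finite dimensions. Its convergence theorem still requires $Lh^2\lesssim\mu$, where $h$ is the sensor spacing and $\mu$ the diffusivity. This raises a question. Could a better choice of the state at which the model is evaluated, perhaps using memory or several states, remove the restriction?

Several results suggest that gaps are a real obstacle. For Navier–Stokes flow, Biswas, Bradshaw and Jolly [5] obtain exact recovery when the unobserved layer is thin, and approximate recovery of analytic flows otherwise. Simulations of channel flow show a maximal width for synchronization [6]. The designs of Selivanov and Fridman [7] for semilinear heat equations are guaranteed to be feasible for small Lipschitz constants.

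The negative results known to us concern particular algorithms or insufficient data. Karafyllis and Krstic [8] bound the disturbance gain achievable by static linear boundary feedback. Farhat, Titi and Victor [9] exhibit distinct states with identical observations. The exponential ensemble sizes in [10] arise from weight collapse in particle filters. The advantage of iterative smoothers over filters has been observed numerically [11].

We prove lower bounds for all deterministic sequential methods, including cases where the data and the model do determine the state. The bounds are worst-case over time-dependent $L$-Lipschitz reaction terms, a class on which the energy argument of [1] is uniform.

1. **A threshold rate (Theorem 2.8).** For a scalar parabolic equation $u_t=p(\nabla)u+f(x,t,u)$ on a periodic box, put
$$\gamma_*=-L-\min_{a\in\mathbb R^n}\max_{b\in\mathbb R^n}\operatorname{Re}p(a+ib).$$
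If everything outside a ball of radius $R$ is observed, nudging attains every rate below $\gamma_*$. A fixed rate above $\gamma_*$ requires more than $e^{cR}$ members for large $R$. For nonnegative rates the lower bound allows advective nonlinearities, and it covers Kuramoto–Sivashinsky dynamics with a small added reaction term.

2. **The sharp ensemble size (Theorem 2.9(a),(b)).** For reaction–diffusion in a fixed three-dimensional geometry, with $L\ge1$ and $L+\gamma$ large, the logarithm of the least ensemble size has order $L^{2/3}+\gamma^{1/2}$.

3. **A separation from smoothing (Theorem 2.9(c)).** In the same setting, a short lag reduces the ensemble size itself to $O(L^{2/3}+\gamma^{1/2})$.

The lower bounds are the main contribution. They use an adversary in the spirit of Nemirovsky and Yudin [12]. We fill the gap with random pulses, each of which grows exponentially before the method can learn its amplitude. The ensemble then misses the true state outside a small set, and a local correction hides the residual on that set.

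The pulses are related to the exponentially accurate quasimodes of [13]. The minimax in $\gamma_*$ comes from stability theory in exponentially weighted spaces [14]. The exponent $2/3$ appears in observability estimates [15]. Duyckaerts, Zhang and Zuazua [16] showed its optimality for systems using Meshkov's rapidly decaying solutions, and we use the real solutions of Frank and Ivanisvili [17] in a similar role. The upper bounds adapt Carleman-weighted fixed-point iterations [18, 19].

Section 2 defines the methods and proves the lower bounds. Section 3 evaluates the threshold for the one-dimensional test equations of [1]. Section 4 discusses limitations and Section 5 concludes. The appendices prove the upper bounds.

## 2. Continuous Data Assimilation Methods

We consider the real scalar equation
$$u_t=\mathcal D[u]+\mathcal N(u,\nabla u)+f(x,t,u),\qquad x\in\Omega,\quad t>0.\tag{2.1}$$
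The domain $\Omega\subset\mathbb R^n$ is a periodic box. When $\mathcal D$ is a multiple of $\Delta$, it may also be a smooth bounded connected domain with homogeneous Dirichlet conditions. Unmarked norms are $L^2$ norms.

### 2.1. Standing Assumptions

**Assumption 2.1 (Fixed part of the model).** We have $\mathcal D=p(\nabla)$, where $p$ is a real polynomial of even degree $q\ge2$. Its principal part satisfies $p_q(ib)<0$ for $b\in\mathbb R^n\setminus\{0\}$. The term $\mathcal N$ is a real polynomial without constant or linear terms, possibly zero.

**Assumption 2.2 (Reaction term).** The function $f$ belongs to the class $\mathcal F_L$, $L>0$, of Borel functions such that
$$|f(x,t,s)-f(x,t,s')|\le L|s-s'|$$
and $f(\cdot,\cdot,0)$ is bounded on bounded time intervals. A *reference solution* is a global solution of (2.1) with $|u(\cdot,0)|\le1$ that belongs to $W^{q,1}_r(\Omega\times(0,T))$ for all finite $r$ and $T$.

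**Assumption 2.3 (Observations).** The data $y=u|_{\mathcal O\times[0,\infty)}$ are exact. The sensor set $\mathcal O\subset\Omega$ may be finite or infinite.

Let $\mathcal Y$ consist of the restrictions to $\mathcal O\times[0,\infty)$ of all functions with the above regularity and boundary conditions, whether or not they solve (2.1).

**Definition 2.4.** A *method with $m$ members and lag $T\ge0$* assigns to each $(f,y)\in\mathcal F_L\times\mathcal Y$ an estimate $v$ and members $w_1,\dots,w_m$. These are real Borel functions on $\Omega\times[0,\infty)$, subject to three conditions.

- **(M1)** The reaction term is consulted only at the members. That is, if $f'(x,t,\cdot)=f(x,t,\cdot)$ near $w_i(x,t)$ for all $x,t,i$, then $(f',y)$ and $(f,y)$ give the same output.
- **(M2)** The estimate $v(\cdot,t)$ is determined by the restrictions of $f$ and $y$ to times $\le t$. The members $w_i(\cdot,t)$ are determined by their restrictions to times $\le t+T$.
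- **(M3)** If $f$ is jointly Borel in its arguments and a parameter, and $y$ is fixed, then the outputs are jointly Borel too.

The method is *sequential* if $T=0$. It *attains the rate $\gamma$* if $e^{\gamma t}\|u(t)-v(t)\|\to0$ for every $f\in\mathcal F_L$ and every reference solution. Attaining the rate $0$ means converging.

IDDA, with $\tilde d$ an interpolant of the observed values of $u-v$, is sequential with the single member $w_1=v+\tilde d$. AOT has $w_1=v$. The definition also covers adaptive, nonlinear and delayed nudging, the extended Kalman filter, and ensemble Kalman or particle filters with a fixed random seed. If a scheme breaks down in finite time, we set its output to zero afterwards. Memory, computation and the use of $\mathcal D$ and $\mathcal N$ are unrestricted.

We now define the pulses. Fix $1\le R\le\Lambda$, with $\Lambda$ large, and set
$$B=\{|x|<R\},\qquad K(x)=\frac{\Lambda}{1-|x|^2/R^2},\qquad P=\partial_t-\mathcal D-V(x),$$
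where $V$ is real and Borel with $|V|\le\Lambda^2$. A *weight* is a function $\rho\in C^1(B)$ satisfying
$$0<\rho\le e^{-K/2},\qquad|\nabla\log\rho|\le K^3.\tag{2.2}$$
Since $|\nabla K|\le K^2$, the function $e^{-K}$ is a weight.

**Definition 2.5.** Let $x_0\in B$ and $K_0=K(x_0)$. An *$\varepsilon$-pulse at $x_0$* is a complex function $\phi\in\bigcap_{r<\infty}W_r^{q,1}(\mathbb R^{n+1})$, supported in $\{x\in B:K_0/2\le K\le2K_0\}\times[-\Lambda,\Lambda]$, such that:

- **(P1)** $|P\phi|\le e^{-\varepsilon K_0}\rho$ for $t\le0$;
- **(P2)** $|\phi|\ge e^{\varepsilon K_0}\rho$ on the *cell* $\{|x-x_0|\le K_0^{-3},\ -K_0^{-3q}\le t\le0\}$;
- **(P3)** $|\phi|+|\nabla\phi|+|P\phi|\le\rho^{3/4}$ for all $t$.

We always choose Borel representatives for which these bounds hold everywhere.

**Lemma 2.6 (Existence of pulses).** For every $C_0\ge1$ and every sufficiently small $\nu>0$, there is $\varepsilon>0$ such that the following holds for all large $\Lambda$. Given $x_0\in B$, put
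$$d_0=\frac{R\Lambda}{K_0},\qquad\theta=\frac{K_0}{d_0},\qquad a=-\nabla K(x_0),$$
so that $|a|=2\theta|x_0|/R$. Suppose that $\rho=e^{-K}$ and $V=V_0$ is constant on $\{|x-x_0|\le\nu d_0\}$. Suppose also that some $\zeta\in\mathbb C^n$ satisfies
$$\operatorname{Re}\zeta=a,\quad|\zeta|\le C_0\theta,\quad|V_0|\le C_0\theta^q,\quad\operatorname{Re}p(\zeta)+V_0\ge\theta^q/C_0.\tag{2.3}$$
Then there is an $\varepsilon$-pulse at $x_0$.

*Proof.* The constants $C,C_1,C_2$ below depend only on $p$ and $C_0$. Note that $1\le\theta\le K_0^2$. For $\nu\le1/16$, on the ball $|x-x_0|\le\nu d_0$ we have $K_0/2\le K\le2K_0$ and $|D^2K|\le CK_0/d_0^2$. Hence on this ball
$$e^{-C_2\nu^2K_0}\rho\le\big|e^{-K_0+\zeta\cdot(x-x_0)}\big|\le e^{C_2\nu^2K_0}\rho.\tag{2.4}$$

Let $M=\lceil\nu K_0\rceil$, so that $M\le2\nu K_0$ for large $\Lambda$. Convolving an indicator function with $q(M+2)$ mollifiers of width comparable to $\nu d_0/M$ gives a cutoff $\chi$ with the following properties [20, §1.4]. It is supported in the ball, equals $1$ on the concentric ball of half the radius, and satisfies
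$$|\partial^\alpha\chi|\le(C\theta)^{|\alpha|}\qquad\text{for }|\alpha|\le q(M+2).$$

Put $\lambda_0=p(\zeta)+V_0$ and $Q=p(\zeta+\nabla)-p(\zeta)$. The operator $Q$ has no term of order zero, and its coefficient of $\partial^\alpha$ is $O(\theta^{q-|\alpha|})$. Thus, for $k\le M+1$,
$$|\lambda_0|\le C_1\theta^q,\qquad|Q^k\chi|\le(C_1\theta^q)^k,\qquad|\nabla Q^k\chi|\le C_1\theta(C_1\theta^q)^k.$$
Define
$$G=\sum_{k=0}^M\frac{t^k}{k!}Q^k\chi,\qquad\text{so that}\qquad(\partial_t-Q)G=-\frac{t^M}{M!}Q^{M+1}\chi.$$
On the inner ball, $G=1$. Let $c_1=1/(2e^3C_1)$ and $\tau=c_1M\theta^{-q}$. Using $M!\ge(M/e)^M$, we find for $0\le t\le2\tau$ that
$$|e^{\lambda_0t}(\partial_t-Q)G|\le C_1\theta^qe^{-M},\qquad|e^{\lambda_0t}|\big(|G|+\theta^{-1}|\nabla G|\big)\le Ce^M.$$
For $0\le t\le\theta^{-q}$ we also have $|e^{\lambda_0t}G|\le C$.

Take a cutoff $\vartheta(t)$ supported in $[0,2\tau]$, equal to $1$ on $[\theta^{-q},\tau]$, with $|\vartheta'|\le2\theta^q$. Set
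$$\Phi=\vartheta(t)\,e^{-K_0+\zeta\cdot(x-x_0)+\lambda_0t}\,G.$$
Let $\varepsilon=c_1\nu/(16C_0)$, and require $\nu$ to be so small that $C_2\nu^2\le\varepsilon$. By (2.3) and (2.4),
$$\begin{aligned}
|P\Phi|&\le C\theta^qe^{\varepsilon K_0}\rho&&\text{for }t\le\tau,\\
|\Phi|&\ge e^{7\varepsilon K_0}\rho&&\text{for }|x-x_0|<\nu d_0/2,\ \ \tau/2\le t\le\tau,\\
|\Phi|+|\nabla\Phi|+|P\Phi|&\le C\theta^qe^{(2\nu+\varepsilon)K_0}\rho&&\text{for all }t.
\end{aligned}$$

Now take $\phi(x,t)=e^{-4\varepsilon K_0}\Phi(x,t+\tau)$. For large $\Lambda$ we have $C\theta^q\le e^{\varepsilon K_0}$, $\nu d_0/2>K_0^{-3}$ and $\tau/2\ge K_0^{-3q}$. This gives (P1) and (P2). Property (P3) follows from $2\nu K_0\le K/4$. Finally, $\tau\le K_0/\theta=d_0\le\Lambda$, so the support is as required. ∎

### 2.2. Lower Bounds for Sequential Data Assimilation

The next proposition is the core of the paper.

**Proposition 2.7 (Evading an ensemble).** Let $0<\varepsilon\le1/2$ and $\Lambda\ge\Lambda_0(\varepsilon,p,\mathcal N)$. Suppose that $\overline B\subset\Omega$, that $B$ contains no sensor, and that for some weight there is an $\varepsilon$-pulse at every point of $B$. Let $\gamma\in\mathbb R$, with $\gamma\ge0$ if $\mathcal N\ne0$, and assume
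$$\sup|V-\gamma|+e^{-\varepsilon\Lambda/8}\le L.$$
Then no sequential method with $m\le e^{\varepsilon\Lambda/8}$ members attains the rate $\gamma$.

*Proof.* Fix such a method. We enlarge $\Lambda_0$ whenever an exponential must absorb a power of $K\ge\Lambda$.

**Step 1: A random hidden state.** For each integer $l\ge0$, choose a maximal $(2^{l+1}\Lambda)^{-3}$-separated subset of $\{2^l\Lambda\le K<2^{l+1}\Lambda\}$. Call its points centers. For $Z\ge\Lambda$, at most $Z^C$ centers satisfy $K\le Z$.

Let $J_k=(k\Lambda,(k+1)\Lambda]$ for $k\ge0$. For each center $x_0$, divide $J_k$ into $\lceil\Lambda K(x_0)^{3q}\rceil$ equal intervals. For each interval, translate the pulse at $x_0$ so that its time origin becomes the right endpoint. These translates form *generation $k$*.

Enumerate all translates as $\phi_j$, with time origins $t_j$. The cells of generation $k$ cover $B\times J_k$. Generations $k+2,k+3,\dots$ vanish up to the end of $J_k$. Each point $(x,t)$ lies in the supports of at most $K(x)^C$ pulses.

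Let the $c_j$ be independent and uniformly distributed on the complex unit disc. Define
$$z=\sum_j\operatorname{Re}(c_j\phi_j),\qquad F=\sum_j\mathbf 1_{\{t>t_j\}}\operatorname{Re}(c_jP\phi_j),\qquad g_0=\sum_j\mathbf 1_{\{t\le t_j\}}\operatorname{Re}(c_jP\phi_j).$$
By (P3) and (2.2), these series converge uniformly on bounded time intervals. So $Pz=F+g_0$ on $\mathbb R^{n+1}$, including across $\partial B$. For every choice of coefficients, (P1) and (P3) give
$$|g_0|\le e^{-\varepsilon\Lambda/4}\rho,\qquad|z|+|\nabla z|+|F|\le\rho^{2/3}.\tag{2.5}$$

**Step 2: The members rarely meet the hidden state.** Run the method with data $y=0$ and reaction term
$$f_c(x,t,s)=(V(x)-\gamma)s+e^{-\gamma t}F(x,t).$$
Write $\hat w_0=e^{\gamma t}v$ and $\hat w_i=e^{\gamma t}w_i$ for its rescaled outputs, and let
$$E=\Big\{(x,t)\in B\times(0,\infty):\min_{0\le i\le m}|z-\hat w_i|<3\rho\Big\}.$$

Fix $(x,t)\in B\times J_k$ and a pulse $\phi_j$ of generation $k$ whose cell contains this point. Since $t\le t_j$, the restriction of $f_c$ to times $\le t$ does not involve $c_j$. By (M2), none of the numbers $\hat w_i(x,t)$ depends on $c_j$.

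On the other hand, $\operatorname{Re}(c_j\phi_j(x,t))$ has density at most $1/|\phi_j(x,t)|$. For all values of the other coefficients, (P2) therefore gives
$$\mathbb P_{c_j}\big((x,t)\in E\big)\le6(m+1)e^{-\varepsilon K(x)/2}\le e^{-\varepsilon K(x)/4}.$$
Let $c^k$ denote the coefficients of generation $k$, and put
$$X_k=\int_{J_k}\int_B\mathbf 1_E\,K^{3(n+q)}\,dx\,dt.$$
By (M3) and Fubini's theorem, for all values of the other generations,
$$\int X_k\,dc^k\le\Lambda|B|\sup_{Z\ge\Lambda}Z^{3(n+q)}e^{-\varepsilon Z/4}\le\frac1\Lambda.\tag{2.6}$$

**Step 3: One choice of coefficients for all time.** The variable $X_k$ depends only on $c^0,\dots,c^{k+1}$. Let $Y_k=\int X_k\,dc^{k+1}$. By (2.6), we can choose $c^0$ with $Y_0\le3/\Lambda$.

Suppose $c^0,\dots,c^{k-1}$ have been chosen with $Y_{k-1}\le3/\Lambda$. By Markov's inequality in $c^k$, each of the events $\{X_{k-1}>9/\Lambda\}$ and $\{Y_k>3/\Lambda\}$ has probability at most $1/3$. Choose $c^k$ outside both. This fixes all the coefficients, with
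$$X_k\le9/\Lambda\qquad\text{for every }k.\tag{2.7}$$

**Step 4: Removing the residual from $E$.** Let $\Gamma$ be the forward fundamental solution of $P_0=\partial_t-p_q(\nabla)$. For $t>0$ it has the form $t^{-n/q}\Gamma_1(t^{-1/q}x)$, with $\Gamma_1$ a Schwartz function. Thus $\Gamma$ is smooth away from the origin and $\|\partial_x^\alpha\Gamma(t)\|_{L^1}=C_\alpha t^{-|\alpha|/q}$.

Fix a smooth cutoff $\chi_0$ supported in $\{|x|<1,\ |t|<1\}$ and equal to $1$ near the origin. Put $\ell=K^{-3}$ and $\|g\|_\rho=\sup|g|/\rho$. For Borel $g$ vanishing outside $E$, define
$$\mathcal Hg(x,t)=\iint\Gamma(x-x',t-t')\,\chi_0\Big(\frac{x-x'}{\ell(x')},\frac{t-t'}{\ell(x')^q}\Big)\,g(x',t')\,dx'\,dt'.$$
If $|x-x'|\le\ell(x')$, then $x\in B$, and the values of $K$ and $\rho$ at $x$ and $x'$ are comparable up to absolute constants. This follows from (2.2) and $|\nabla(1/K)|\le1$. So $\mathcal Hg$ vanishes outside $B$, and Leibniz' rule gives
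$$|\partial_x^\alpha\mathcal Hg|\le C\ell^{\,q-|\alpha|}\rho\,\|g\|_\rho\qquad(|\alpha|<q).\tag{2.8}$$
In particular $|\mathcal Hg|+|\nabla\mathcal Hg|\le\rho\|g\|_\rho$.

Applying $P_0$ to the kernel produces a Dirac mass and a remainder. The remainder is bounded by $C\ell(x')^{-n-q}=CK(x')^{3(n+q)}$ and is supported where $|x-x'|\le\ell(x')$ and $0\le t-t'\le1$. We estimate its contribution by (2.7), and the lower-order terms of $P$ by (2.8). The result is
$$P\mathcal Hg=g+\mathcal Rg,\qquad\|\mathcal Rg\|_\rho\le\frac C\Lambda\|g\|_\rho\le\frac14\|g\|_\rho.$$

Let $\mathcal N_t[U]=e^{\gamma t}\mathcal N(e^{-\gamma t}U,e^{-\gamma t}\nabla U)$. Its coefficients are bounded for $t\ge0$. Put $\varepsilon_1=4e^{-\varepsilon\Lambda/4}$. On the ball $\|g\|_\rho\le\varepsilon_1$, (2.5) gives
$$|\mathcal N_t[z+\mathcal Hg]|\le C\rho^{4/3}\le\varepsilon_1\rho/4,$$
and this term is Lipschitz in $g$ with constant at most $C\sup\rho^{2/3}\le1/4$. Hence
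$$g\longmapsto-\mathbf 1_E\big(g_0+\mathcal Rg-\mathcal N_t[z+\mathcal Hg]\big)$$
is a contraction of that ball.

Let $g$ be its fixed point and set $U=z+\mathcal Hg$. Then, for $t>0$,
$$PU=\mathcal N_t[U]+F+g_1,\qquad g_1=0\text{ on }E,\qquad|g_1|\le\varepsilon_1\rho.\tag{2.9}$$
Since $|\mathcal Hg|\le\rho$, we also have
$$|U-\hat w_i|\ge2\rho\quad\text{on }(B\times(0,\infty))\setminus E,\qquad0\le i\le m.\tag{2.10}$$
Both $U$ and $PU$ are bounded on $\mathbb R^{n+1}$. Parabolic $L^r$ estimates give the regularity in Assumption 2.2.

**Step 5: The reaction term.** Take a smooth function $\psi_0$ supported in $[-1,1]$, with $\psi_0(0)=1$ and $|\psi_0'|\le2$. For $x\in B$ and $t>0$, set
$$f(x,t,s)=f_c(x,t,s)+e^{-\gamma t}g_1(x,t)\,\psi_0\Big(\frac{e^{\gamma t}s-U(x,t)}{\rho(x)}\Big),$$
and let $f=f_c$ elsewhere. The added term has Lipschitz constant at most $2\varepsilon_1\le e^{-\varepsilon\Lambda/8}$, so $f\in\mathcal F_L$.

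By (2.9), $u=e^{-\gamma t}U$ is a reference solution for $f$. It vanishes outside $B$, so its data are $y=0$. By (2.9) and (2.10), $f$ agrees with $f_c$ near every member at every point. By (M1), the method returns the same estimate $v$ as in Step 2.

Finally, (2.7) and (2.10) show that
$$e^{\gamma t}|u-v|\ge2\min_{|x|\le R/2}\rho>0$$
on at least half of $\{|x|\le R/2\}\times J_k$, for every $k$. The rate $\gamma$ is therefore not attained. ∎

Define
$$\sigma_*=\min_{a\in\mathbb R^n}\max_{b\in\mathbb R^n}\operatorname{Re}p(a+ib),\qquad\gamma_*=-\sigma_*-L.$$
The number $\sigma_*$ is the growth rate of $\mathcal D$ in the most favorable exponentially weighted norm. The proof below shows that the minimum exists.

**Theorem 2.8 (Threshold rate).** Let Assumptions 2.1–2.3 hold. Let $B$ be an open ball of radius $R$, with $\overline B\subset\Omega$, that contains no sensor.

**(a)** Let $\gamma>\gamma_*$, with $\gamma\ge0$ if $\mathcal N\ne0$. There are $c,R_0>0$, depending only on $p,\mathcal N,L,\gamma$, such that for $R\ge R_0$ every sequential method attaining the rate $\gamma$ has
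$$m>e^{cR}.$$
If $\sigma_*+\gamma>0$, the constants can be chosen independently of $L$, and the conclusion holds for every $L\ge e^{-cR}$.

**(b)** Let $\gamma<\gamma_*$, let $\mathcal N=0$, let $\Omega$ be periodic, and let $\mathcal O=\Omega\setminus B$. For every $R$, nudging with one member and a sufficiently large gain attains the rate $\gamma$.

*Proof.* Part (b) is proved in Appendix A.

For large $|a|$, take $\zeta=a$ if $q\equiv2\pmod4$, and $\zeta=(1+i\tan(\pi/q))a$ if $q\equiv0\pmod4$. In both cases Assumption 2.1 gives $\operatorname{Re}p(\zeta)\ge c|a|^q$. For $a$ in a bounded set, the maximizers $b$ of $\operatorname{Re}p(a+ib)$ remain bounded. Hence the maximum is continuous in $a$ and tends to infinity with $|a|$, so $\sigma_*$ is well defined.

Choose $\kappa\in[0,L)$ with $\sigma_*+\kappa+\gamma>0$, taking $\kappa=0$ if $\sigma_*+\gamma>0$. Put $V=\kappa+\gamma$. By the preceding paragraph, every $a$ is the real part of some $\zeta$ with
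$$|\zeta|\le C(1+|a|),\qquad\operatorname{Re}p(\zeta)+V\ge c(1+|a|)^q.$$
Take $\Lambda=R$ and $\rho=e^{-K}$. In Lemma 2.6 we then have $\theta=(1-|x_0|^2/R^2)^{-2}$, which is comparable to $1+|a|$. So (2.3) holds uniformly on $B$, and Proposition 2.7 applies for large $R$. ∎

The second theorem fixes the geometry and lets the Lipschitz constant and the requested rate grow.

**Theorem 2.9 (Sharp ensemble size and separation).** Consider $u_t=\Delta u+f(x,t,u)$ with homogeneous Dirichlet conditions in a smooth bounded connected domain $\Omega\subset\mathbb R^n$, $n\le3$. Let $\omega$ be an open ball with $\overline\omega\subset\Omega$. For $L\ge1$ and $\gamma\ge0$, put
$$S=L^{2/3}+\gamma^{1/2}.$$
There are $c,C>0$, depending only on $\Omega$ and $\omega$, with the following properties.

**(a)** If $S\ge C$, every sequential method with sensors in $\omega$ that attains the rate $\gamma$ has $m\ge e^{c\sqrt{L+\gamma}}$. If $n=3$, it has $m\ge e^{cS}$.

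**(b)** Some sequential method with $m\le e^{CS}$ attains the rate $\gamma$, using finitely many point sensors in $\omega$.

**(c)** Some method with lag $1/S$ and $m\le CS$ attains the rate $\gamma$, using the same sensors.

Only the last assertion of (a) uses the following result.

**Theorem (Frank–Ivanisvili [17]).** *For $n\ge3$ there are a real $V_\infty\in L^\infty(\mathbb R^n)$ and a real $\Psi\not\equiv0$ such that $\Delta\Psi+V_\infty\Psi=0$ and $|\Psi(x)|\le Ce^{-c|x|^{4/3}}$ for some $c,C>0$.*

*Proof of Theorem 2.9.* Parts (b) and (c) are proved in Appendix B. For (a), choose a ball $B$ with closure in $\Omega\setminus\overline\omega$, and rescale so that it is the unit ball. This multiplies $L$ and $\gamma$ by a fixed constant. We take $R=1$ throughout.

**The bound in every dimension.** Let $V=\Lambda^2=\gamma+L/2$ and $\rho=e^{-K}$. In Lemma 2.6 we have $\theta=\Lambda(1-|x_0|^2)^{-2}$ and $|a|^2+V\ge c\theta^2$. So (2.3) holds with $\zeta=a$, and Proposition 2.7 gives $m\ge e^{c\sqrt{L+\gamma}}$.

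**The potential and weight in dimension three.** It remains to prove $m\ge e^{cL^{2/3}}$ for $\gamma=0$ and large $L$. After translation, dilation and multiplication by a constant, we may assume that $|V_\infty|\le1$ and that $\Psi\ge1$ on $\{|x|\le3r_1\}$ for some $r_1>0$. By interior estimates, $\nabla\Psi$ satisfies a decay bound of the same form as $\Psi$.

Fix a smooth cutoff $0\le\psi\le1$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. With a small constant $\alpha>0$ to be chosen, set
$$\kappa=L/4,\qquad\Lambda=\alpha\kappa^{2/3},\qquad r_0=\tfrac1{300},\qquad r=r_1\kappa^{-1/2},$$
$$V=\kappa+\kappa V_\infty(\sqrt\kappa\,x)\,\mathbf 1_{\{|x|\le r_0/2\}},\qquad\rho=\exp\big(-K+\tfrac12\Lambda\psi(x/r)\big).$$
Then $0\le V\le L/2$, and $r$ is comparable to $\Lambda^{-3/4}$. For large $L$ we have $V\le\Lambda^2$, and (2.2) holds. On $|x|\le1/2$ we have $\Lambda\le K\le4\Lambda/3$. We construct pulses in three regions.

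**The outer region $|x_0|\ge r_0$.** Here $|a|\ge2r_0\theta$. Lemma 2.6 applies with $\zeta=a$, $V_0=\kappa$ and $\nu<r_0/2$.

**The core $|x_0|\le5r/2$.** The function $e^{\kappa t}\Psi(\sqrt\kappa x)$ is annihilated by $P$ on $|x|\le r_0/2$. Set
$$\phi=\vartheta(t)\,\psi(4x/r_0)\,e^{\kappa t}\Psi(\sqrt\kappa x),$$
where the cutoff $\vartheta$ equals $1$ on $[-1,0]$ and is supported in $[-2,1]$. For $t\le0$,
$$|P\phi|\le Ce^{-\kappa}+C\sqrt\kappa\,e^{-c(r_0/4)^{4/3}\kappa^{2/3}}\le e^{-3\Lambda},$$
provided $\alpha$ is fixed small enough and $L$ is large. Since $\rho\ge e^{-4\Lambda/3}$ on the support, (P1) holds with $\varepsilon=1/20$. On the cell we have $\phi\ge1/2$ and $\rho\le e^{-\Lambda/2}$, which gives (P2).

**The intermediate region $5r/2\le|x_0|\le r_0$.** Let $\tau=1/(1000\Lambda)$. On $\mathbb R^n$, solve
$$PZ=\psi(2x/r)\,\mathbf 1_{[0,\tau/4]}(t),\qquad Z=0\text{ for }t\le0.$$
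The fundamental solution of $P$ lies between the heat kernel and $e^{2\kappa t}$ times the heat kernel, and $\kappa\tau=O(\Lambda^{1/2})$. Consequently,
$$\begin{aligned}
Z&\ge\Lambda^{-C}e^{-9r_0^2/\tau}=\Lambda^{-C}e^{-\Lambda/10}&&(|x|\le2r_0,\ \tau/2\le t\le\tau),\\
0\le Z&\le\Lambda^Ce^{4\kappa\tau-1/(288\tau)}&&(|x|\ge1/5,\ t\le2\tau).
\end{aligned}$$
Interior estimates then give $Z+|\nabla Z|\le e^{-3\Lambda}$ for $1/4\le|x|\le1/2$ and $t\le2\tau$. Set
$$\phi=e^{-5\Lambda/8}\,\vartheta(t)\,\psi(4x)\,Z(x,t+\tau),$$
where now $\vartheta=1$ for $t\le0$ and $\vartheta=0$ for $t\ge\tau$.

For $t\le0$, the function $P\phi$ has two parts. One has size at most $e^{-5\Lambda/8}$ and is supported in $|x|\le r$, where $\rho\ge e^{-\Lambda/2-1}$. The other is a cutoff error of size at most $e^{-3\Lambda}$. On the cell, $|x|\ge2r$, so $\rho\le e^{-\Lambda}$, while $\phi\ge e^{-3\Lambda/4}$. Thus (P1) and (P2) hold with $\varepsilon=1/20$.

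**Conclusion.** The last two regions use only two functions. Both have bounded $\phi$, $\nabla\phi$ and $P\phi$, and both are supported in $|x|\le1/2$. Multiplying $\rho$ and all pulses by one sufficiently small constant gives (P3) for these two and preserves every other requirement. Proposition 2.7 now yields $m>e^{c\Lambda}$, and $\Lambda$ is a fixed multiple of $L^{2/3}$. ∎

### 2.3. Comparison and Interpretation

**Comparison with IDDA.** The admissible gains in [1] are
$$\frac{L^2C^2h^2}{2\alpha\mu}<\lambda<\frac{\mu}{C^2h^2},$$
where $C$ and $\alpha$ are interpolation constants. This interval is nonempty exactly when $LC^2h^2<\sqrt{2\alpha}\,\mu$.

For $\mathcal D=\mu\Delta$ and $\mathcal N=0$ we have $\sigma_*=0$. Rescale to $\mu=L=1$ and apply Theorem 2.8(a). If the network misses a ball of radius $h$, any convergent sequential method must satisfy
$$\frac{Lh^2}{\mu}\le C_n\log^2(2m).$$
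Thus the resolution condition of [1] is optimal up to a constant among all sequential methods with a bounded ensemble. Moreover, for fixed $L$ and large $m$, Theorem 2.9 shows that the best sequential rate has order $\log^2m$ in each dimension $n\le3$.

**Remark 2.10 (Affine counterexamples).** AOT and IDDA use only the value $f(x,t,w_1)$. For such methods, the added term in Step 5 can be replaced by $a(x,t)(s-w_1)$, where $a=g_1/(U-\hat w_1)$ on $(B\times(0,\infty))\setminus E$ and $a=0$ elsewhere. They therefore already fail for a reaction term that is affine in the state.

**Remark 2.11 (Causality in the data suffices).** When $\mathcal N=0$, the force $F$ can be removed. Let $PZ_F=F$ in $\Omega$, with $Z_F(0)=0$. Run the method with the fixed term $(V-\gamma)s$ and the data $y=-e^{-\gamma t}Z_F|_{\mathcal O}$, and add $Z_F$ to each $\hat w_i$. In Step 5, replace $U$ by $U-Z_F$. The proof then uses causality and measurability only in $y$. The reference solution may now be unbounded in time.

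## 3. Examples

We evaluate the threshold for the one-dimensional equations of [1], each with an added reaction term from $\mathcal F_L$.

### 3.1. Viscous Burgers' Equation

Perturbations of a constant velocity $\bar u$ satisfy (2.1) with $p(\zeta)=\mu\zeta^2-\bar u\zeta$ and $\mathcal N=-uu_x$. Hence
$$\sigma_*=-\frac{\bar u^2}{4\mu}.$$
The experiment in [1] has mean $\bar u=3/2$ and $\mu=10^{-3}$, so $\gamma_*=562.5-L$. For small $L$, the target rate $2$ lies far below the threshold. The lower bound is therefore compatible with the reported success of three sensors.

### 3.2. KPP–Burgers' Equation

Perturbations of the state $1$ in $u_t=\mu u_{xx}-uu_x-10u(u-1)(u-2)$ have $p(\zeta)=\mu\zeta^2-\zeta+10$ and $\mathcal N=-uu_x-10u^3$. Thus
$$\sigma_*=10-\frac1{4\mu}.$$
The value $\mu=0.01$ used in [1] gives $\sigma_*=-15$. For $\mu>1/40$ the sign changes, and convergence across a large gap requires exponentially many members.

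### 3.3. Kuramoto–Sivashinsky Equation

For $u_t=-u_{xxxx}-2u_{xx}-uu_x$ we have $p(\zeta)=1-(1+\zeta^2)^2$. The maximum of $\operatorname{Re}p$ on the imaginary axis is $1$. At $\zeta=a+i\sqrt{1+a^2}$, we have $p(\zeta)=(1+2a^2)^2\ge1$. Hence $\sigma_*=1$.

By Theorem 2.8(a), convergence across a large gap of length $2R$ requires more than $e^{cR}$ members. This holds even if everything outside the gap is observed and the added reaction term has Lipschitz constant $e^{-cR}$. The solution and force constructed in the proof are bounded for all time.

## 4. Limitations and Future Directions

### 4.1. Theoretical Limitations

The lower bounds are worst-case statements. The reaction term depends on the method, is only measurable in $(x,t)$, and has no uniform bound on its second derivative in the state. The theorems do not assert failure for a given autonomous or analytic equation. For randomized methods they apply to each fixed seed, with a reaction term that depends on that seed.

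The persistent error constructed at $\gamma=0$ can be exponentially small in the gap width. When $\mathcal N=0$ and $\gamma_*<0$, choosing $\gamma\in(\gamma_*,0)$ gives an unbounded error instead.

In dimensions one and two, the exponents in Theorem 2.9 match when $\gamma\ge L^{4/3}$. For fixed $\gamma$, a gap remains between $L^{1/2}$ and $L^{2/3}$.

### 4.2. Practical Considerations

We count only evaluations of the reaction term. The methods of Appendix B also solve weighted linear least-squares problems that do not depend on $f$. Their weights vary exponentially in $S$, and we prove no robustness to observation noise. The number of sensors depends on $L$ and $\gamma$ and is obtained by compactness.

### 4.3. Extensions and Future Research

The Navier–Stokes equations are not covered, because pressure transmits information out of a gap instantly and Step 4 is local. It also remains to determine how regularity of $f$ in time reduces the required ensemble.

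## 5. Summary and Conclusions

Over time-dependent Lipschitz reaction terms, no deterministic sequential method with a bounded ensemble improves the resolution condition of IDDA by more than a constant. Above an explicit threshold rate, the required ensemble grows exponentially with the width of the gap. For three-dimensional reaction–diffusion in a fixed geometry, its size is $\exp(\Theta(L^{2/3}+\gamma^{1/2}))$ for large parameters. Rerunning the model over a short window reduces this to $O(L^{2/3}+\gamma^{1/2})$.

## Appendix A. Convergence Analysis for Nudging Below the Threshold

*Proof of Theorem 2.8(b).* Let
$$v_t=\mathcal D[v]+f(x,t,v)+\lambda\mathbf 1_{\Omega\setminus B}(u-v),\qquad v(0)=0.$$
Let $a$ attain the minimum in $\sigma_*$. Choose a smooth periodic function $\varphi$ equal to $a\cdot x$ near $\overline B$, and put $\mathcal D_\varphi=e^{-\varphi}\mathcal De^\varphi$. We claim that, given $\eta>0$, for large $\lambda$,
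$$\langle\mathcal D_\varphi g,g\rangle-\lambda\|g\|^2_{L^2(\Omega\setminus B)}\le(\sigma_*+\eta)\|g\|^2\qquad(g\in H^{q/2}).\tag{A.1}$$

Otherwise there are functions $g_\lambda$ of unit norm violating (A.1), with $\lambda\to\infty$. By Gårding's inequality they are bounded in $H^{q/2}$ and tend to zero in $L^2(\Omega\setminus B)$. A weak limit $g$ has unit norm and is supported in $\overline B$.

The principal part of the quadratic form is nonpositive, and its remaining terms are weakly continuous. Hence $\langle\mathcal D_\varphi g,g\rangle\ge\sigma_*+\eta$. But $\mathcal D_\varphi=p(a+\nabla)$ near $\overline B$, so Plancherel's theorem on $\mathbb R^n$ gives $\langle\mathcal D_\varphi g,g\rangle\le\sigma_*$. This contradiction proves (A.1).

Applying (A.1) to $g=e^{-\varphi}(u-v)$ yields
$$\tfrac12\tfrac d{dt}\|g\|^2\le(\sigma_*+L+\eta)\|g\|^2.$$
Choose $\eta<\gamma_*-\gamma$ and apply Grönwall's inequality. ∎

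## Appendix B. Convergence Analysis for Iterated IDDA

We prove Theorem 2.9(b) and (c). Put $T=1/S\le1$ and $P=\partial_t-\Delta$. Note that $LT\le S$. Constants depend only on $\Omega$ and $\omega$.

We use the Fursikov–Imanuvilov estimate [21], in the form of [22, Lemma 1.3] with time reversed and large parameter $s=AT$. There are a positive $\alpha_0\in C(\overline\Omega)$ and constants $A_0,C_*$ with the following property. For $A\ge A_0$ and $0<T\le1$, set
$$\beta(t)=\frac{AT}{t(T-t)},\qquad W_1=e^{-\alpha_0\beta}.$$
Then every $g$ with homogeneous Dirichlet data, $g(0)\in L^2$ and $Pg\in L^2$ satisfies
$$\int_0^T\!\!\int_\Omega\beta^3W_1^2g^2\le C_*\int_0^T\!\!\int_\Omega W_1^2|Pg|^2+C_*\int_0^T\!\!\int_\omega\beta^3W_1^2g^2.\tag{B.1}$$

**Step 1: A space-time interpolant.** Fix $A\ge A_0$ with $A^3\ge C_*$. We have $\beta\ge4AS$, $S^3\ge L^2$ and $\beta^3W_1^2\le C$. So (B.1) gives, in space-time norms,
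$$\|W_1g\|\le\frac1{8L}\|W_1Pg\|+C\|g\|_{L^2(\omega\times(0,T))}.$$
Also $W_1\ge e^{-C_1S}$ for $T/3\le t\le2T/3$.

For $0<\eta\le1/e$, let $W_2=\eta e^{-8Lt}$. Duhamel's formula and Young's convolution inequality give
$$\|W_2g\|\le\frac1{8L}\|W_2Pg\|+\eta\|g(0)\|.$$
Put $W=W_1+W_2$. The functions $g$ above form a Hilbert space $\mathcal X$ with norm
$$\|g\|_{\mathcal X}^2=\|WPg\|^2+(4L\eta)^2\|g(0)\|^2.$$
Adding the two estimates, we obtain
$$\|Wg\|\le\frac{\sqrt2}{4L}\|g\|_{\mathcal X}+C\|g\|_{L^2(\omega\times(0,T))}.\tag{B.2}$$

The space $\mathcal X$ embeds compactly in space-time $L^2$. Since $n\le3$, it also embeds continuously in $L^2(t_0,T;C(\overline\Omega))$ for each $t_0>0$.

Let $(x_k)$ be dense in $\omega$. Suppose $g_N$ has unit norm in $\mathcal X$ and vanishes at $x_1,\dots,x_N$ for almost every time. Every weak limit vanishes on $\omega\times(0,T)$, so $g_N\to0$ in $L^2(\omega\times(0,T))$. By (B.2), there is therefore a finite set $\mathcal O\subset\omega$ such that
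$$\|Wg\|\le\frac1{2L}\|g\|_{\mathcal X}\qquad\text{whenever }g\text{ vanishes on }\mathcal O\times(0,T).$$

For $g\in\mathcal X$, let $\tilde g$ be the element of least norm with the same sensor values. Then $g-\tilde g$ is the orthogonal projection of $g$ onto the functions vanishing at the sensors. Hence
$$\|W(g-\tilde g)\|\le\frac1{2L}\|g\|_{\mathcal X}.\tag{B.3}$$

**Step 2: Iteration on one window.** Suppose $\|u(0)-v_0\|_\infty\le\delta$. Let $\hat f\in\mathcal F_L$ satisfy $|\hat f(x,t,u)-f(x,t,u)|\le\eta\delta$ along the reference solution.

Let $w^0$ be the free forecast from $v_0$ with reaction term $\hat f$. For $k\ge1$, define
$$v^k_t=\Delta v^k+\hat f(x,t,w^{k-1}),\qquad v^k(0)=v_0,\qquad w^k=v^k+\widetilde{u-v^k}.$$
This uses $u$ only through its sensor values. As in IDDA, the reaction term is evaluated at a state corrected by the interpolated discrepancy.

Put $e_k=\|W(u-w^k)\|$. Since $\|u-v^k\|_{\mathcal X}\le Le_{k-1}+CL\eta\delta$, (B.3) gives
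$$e_k\le\tfrac12e_{k-1}+C\eta\delta,\qquad e_0\le Ce^S\delta.$$
After $N=\lceil\log_2(e^S/\eta)\rceil$ iterations, it follows that
$$\|u-w^N\|_{L^2(\Omega\times(T/3,2T/3))}\le Ce^{C_1S}\eta\delta.\tag{B.4}$$

**Step 3: Advancing to the end of the window.** Let $I=[T/3,2T/3]$ and $\lambda=3S\log(1/\eta)$. Solve
$$\bar v_t=\Delta\bar v+\hat f(x,t,\bar v)+\lambda\mathbf 1_I(t)(w^N-\bar v),\qquad\bar v(0)=v_0.$$
The error $d=u-\bar v$ satisfies
$$d_t=\Delta d+(a-\lambda\mathbf 1_I)d+\lambda\mathbf 1_I(u-w^N)+b,\qquad|a|\le L,\quad|b|\le\eta\delta.$$
We use the $L^2$ energy estimate up to time $2T/3$, together with $e^{-\lambda T/3}=\eta$ and (B.4). On the last third of the window we use the $L^2\to L^\infty$ heat estimate. This gives
$$\|d(T)\|_\infty\le e^{C_2S}\,\eta\log(1/\eta)\,\delta,$$
with $C_2$ independent of $\eta$. Choose $\eta=e^{-C_3S}$ with $C_3$ large. Then
$$\|u(T)-\bar v(T)\|_\infty\le e^{-2S}\delta,\qquad N\le CS.\tag{B.5}$$

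**Step 4: Proof of (c).** Take $\hat f=f$ and start from $v_0=0$, $\delta=1$. Repeat the construction on successive windows, each time restarting from $\bar v(T)$ and replacing $\delta$ by $e^{-2S}\delta$. Within each window, output the free forecast $v=w^0$, which requires no future information.

The members are $w^0,\dots,w^{N-1},\bar v$, and the lag is $T$. By (B.5), the error is $O(e^{-2S^2t})$. Since $2S^2>\gamma$, the rate $\gamma$ is attained.

**Step 5: Proof of (b).** Within each window, output the free forecast $v$ from $v_0$, computed with $f$. Then $|u-v|\le e^S\delta$. Use the members
$$w_i=v+\frac{i\eta\delta}{2L},\qquad|i|\le\lceil2Le^S/\eta\rceil.$$
They have lag zero, and there are at most $e^{CS}$ of them.

Store the values $f(x,t,w_i)$. Let $\hat f$ be their piecewise linear interpolant in the state variable, extended by constants beyond the extreme nodes. Then $\hat f\in\mathcal F_L$ and $|\hat f(x,t,u)-f(x,t,u)|\le\eta\delta$.

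At the end of the window, perform Steps 2 and 3 on this stored table. No further evaluation of $f$ is needed. Estimate (B.5) again gives the rate $\gamma$. ∎
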